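\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\p}{\mathbf p}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\card}{\operatorname{card}}

\title{\bf Non asymptotic oracle inequalities over all weights\\ for the non parametric computerized tomography model}
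\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an image on $\R^d$ from $n$ noisy values of its Radon transform, taken at $q$ offsets in each lattice direction of height at most $m$. The noise distribution is unknown. Fourdrinier and Pergamenshchikov showed that model selection mimics the best member of a finite family $\Lambda$ of weighted Fourier estimators, up to a factor $1+O(\delta)$ and a remainder of order at least $\card(\Lambda)/(\delta q)$. From the same observations we construct one procedure which mimics the best of \emph{all} weights, for the usual and the robust quadratic risks. With leading constant exactly one, the stochastic remainder has order $m^{d-3}/q$, and we prove that this order is optimal. With leading constant $1+O(\ln m/m)$ and $q\asymp m^d$, the remainder has order $1/n$ instead of $1/\sqrt n$. The main tool is a sampling inequality on the sphere for lattice directions.
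\end{abstract}

\section{Introduction}

We work with the tomography regression model
\begin{equation}\label{model}
y_{\nu,l}=R(S)(\nu,s_{\nu,l})+\xi_{\nu,l},\qquad \nu\in\cN,\quad 1\le l\le q .
\end{equation}
Here $d\ge2$, the image $S\in L_2(\R^d)$ is real and vanishes outside the open unit ball, and $R(S)(\nu,s)$ is its integral over the hyperplane $\{x:\nu\cdot x=s\}$; see \cite{Nat}. The errors are i.i.d.\ with an unknown centered distribution $\p$ of variance $\sigma\in(0,\infty)$. The design is that of Fourdrinier and Pergamenshchikov \cite{FP}. The set $\cN$ consists of the directions of the nonzero points of $\cS=\{-m,\dots,m\}^d$, and the offsets are equally spaced. The number of observations is $n=Nq$, where $N=\card\cN\asymp m^d$. An estimator $\wt S$ is assessed by its usual and robust risks
$$
\cR_\p(\wt S,S)=\E_\p\|\wt S-S\|^2,\qquad \cR^*(\wt S,S)=\sup_{\p\in\mathcal P}\cR_\p(\wt S,S),
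$$
where the norm is that of $L_2([-1,1]^d)$ and $\mathcal P$ is a family of noise distributions.

In \cite{FP} each Fourier coefficient $\theta_j$, $j\in\cS$, is estimated from the projection in the direction of $j$. The estimate $\wh\theta_j$ has a variance of order $\sigma/q$ and a discretization bias $b_j$. Multiplying the estimates by weights $\lambda\in[0,1]^{\cS}$ gives an estimator $\wh S_\lambda$. Theorem 3.1 of \cite{FP} states that a penalized choice $\wh\lambda$ from a finite set $\Lambda$ satisfies, for $0<\delta<1/8$ and $q\ge 2dm+2$,
\begin{equation}\label{FPineq}
\cR_\p(\wh S_{\wh\lambda},S)\le\frac{1+2\delta}{1-4\delta}\min_{\lambda\in\Lambda}\cR_\p(\wh S_\lambda,S)
+\frac{C}{\delta q}\Big((1+\sigma+\sigma^{-1})\,\E_\p\xi^4\,\card\Lambda+\Xi\Big).
\end{equation}
The term $\Xi\ge0$ is the size of the largest model in $\Lambda$ multiplied by errors of variance estimation and discretization. The fully data-driven results of \cite{FP} take $q\asymp m^d$, and then $1/q\asymp n^{-1/2}$.

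Inequalities with leading constant close to one go back to Kneip \cite{Kn}. They were obtained for inverse problems in \cite{CGPT,CT}, and for non Gaussian heteroscedastic regression by Galtchouk and Pergamenshchikov \cite{GP}. In Gaussian models, aggregation gives leading constant one; see Leung and Barron \cite{LB}, Dalalyan and Salmon \cite{DS} and Bellec \cite{Be}. In the present scale their remainder is $\sigma\ln(\card\Lambda)/q$. Bellec and Yang \cite{BY} reduced it to $C\sigma/q$ for ordered families, and Peng \cite{Pe} recently found the optimal rates for convex aggregation of affine estimators. None of these methods, applied to the vector $(\wh\theta_j)$, can reach the best of all weights. In a Gaussian sequence model this costs a logarithmic factor, as Donoho and Johnstone \cite{DJ} showed.

We prove that this obstruction disappears in the model \eqref{model}. For every $\delta\in[0,1]$ we construct an estimator $\wh S_*$ such that
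\begin{equation}\label{intro}
\cR_\p(\wh S_*,S)\le(1+\delta)\min_{\lambda\in[0,1]^{\cS}}\cR_\p(\wh S_\lambda,S)+C\,\frac{\sigma m^{d-3}}{q}\,e^{-c\delta m}+\cdots,
\end{equation}
where the dots stand for a discretization error and an exponentially small term. There is no family $\Lambda$ to choose, $\delta=0$ is allowed, and two moments of the noise suffice. For $\delta=0$ the displayed remainder is $\sigma/(mq)$ in the plane and $\sigma/q$ in space. We show that the factor $m^{d-3}$ and the scale $\delta m$ in the exponent are optimal. On Sobolev balls, $\wh S_*$ even converges faster than the oracle by a power of $n$.

The reason is geometric. Reading each coefficient from one direction is the usual way to exploit lattice directions; see also \cite{SMKR}. We show that $\cN$ contains about $m$ disjoint subsets, each of which estimates \emph{every} $\theta_j$, $j\in\cS$, with variance $O(\sigma/q)$. The difficulty is that $\cN$ has gaps of width $\asymp1/m$, which are too wide for the standard sampling inequalities \cite{MNW,DX} at the degree we need. We cross the gaps by a Remez argument, in the spirit of the Logvinenko--Sereda inequalities of Marzo and Ortega-Cerd\`a \cite{MO}. The other ingredients are known: the ridge decomposition of Logan and Shepp \cite{LS} and Petrushev \cite{Pet}, median-of-means statistics \cite{NY,DLLO}, and the idea of computing Wiener weights from a pilot estimate \cite{GSB}.

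Section \ref{s2} describes the procedure and Section \ref{s3} states the results. Section \ref{s4} establishes the properties of the model on which they rest, and Section \ref{s5} proves them. Auxiliary lemmas are collected in the Appendix.

\section{Model selection}\label{s2}

The letters $c,C$ denote positive constants that depend only on $d$, unless stated otherwise. We write $\Sp$ for the unit sphere with its uniform probability measure, $B(x,h)=\{y\in\Sp:|y-x|\le h\}$, and $\cF f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$. We put $r_\nu=R(S)(\nu,\cdot)$, so that $r_\nu(s)=0$ for $|s|\ge1$, and we assume that the sampled values of $r_\nu$ are finite. If $S\in H^1(\R^d)$, for instance if $S$ is Lipschitz, then $r_\nu\in H^1(\R)$ and we take its continuous version.

Let $\nu_j=j/|j|$ for $j\ne0$, and $\nu_0=(1,0,\dots,0)$. The offsets are
$$
s_{\nu,l}=-L_\nu+l\Delta_\nu,\qquad \Delta_\nu=2L_\nu/q,\qquad\text{where }1\le L_\nu\le2\text{ and }|j|L_{\nu_j}\in\Z .
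$$
The choice made in \cite{FP} has these properties; we have scaled the radius of the support to one. Set
$$
\Phi_j(x)=2^{-d/2}e^{i\pi j\cdot x},\qquad e_j(s)=2^{-d/2}e^{-i\pi|j|s},\qquad
\theta_j=\int S\,\overline{\Phi_j}=\int e_j\,r_{\nu_j}.
$$
With this normalization the estimators of \cite{FP} are
$$
\wh\theta_j=\sum_{l=1}^q y_{\nu_j,l}\int_{s_{\nu_j,l-1}}^{s_{\nu_j,l}}e_j(s)\,ds,\qquad
\wh S_\lambda=\sum_{j\in\cS}\lambda(j)\,\wh\theta_j\,\Phi_j .
$$
Let $a_j=\E_\p\wh\theta_j$, $b_j=a_j-\theta_j$ and $V_j=\E_\p|\wh\theta_j-a_j|^2$. Our benchmark is
$$
\cO_\p(S)=\min_{\lambda\in[0,1]^{\cS}}\cR_\p(\wh S_\lambda,S)=\sum_{j\notin\cS}|\theta_j|^2+\sum_{j\in\cS}\rho_j,\qquad
\rho_j=\min_{0\le t\le1}\E_\p|t\wh\theta_j-\theta_j|^2 .
$$

We first define the procedure in the \emph{regular case}
\begin{equation}\label{reg}
m\ge m_0,\qquad q\ge C_0m,
\end{equation}
where $m_0$ and $C_0>4\sqrt d$ are large constants depending on $d$.

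\medskip\noindent{\bf Replicates.}
Put $D=70dm$. Let $\wt e_j$ be the Taylor polynomial of degree $D$ of $e_j$ at zero, and let $P_j(x)=\wt e_j(\nu_j\cdot x)$. Propositions \ref{P1} and \ref{P2} provide a power of two $K\asymp m$, disjoint subsets $\cN_0,\dots,\cN_{2K}$ of $\cN$, and polynomials $g_{j,\nu}$ of degree at most $D$ such that
$$
P_j(x)=\sum_{\nu\in\cN_k}g_{j,\nu}(\nu\cdot x)\qquad\text{for every }k .
$$
With the notation $Y_\nu(g)=\Delta_\nu\sum_{l:\,|s_{\nu,l}|<1}g(s_{\nu,l})\,y_{\nu,l}$, define
\begin{equation}\label{X}
X_{j,k}=Y_{\nu_j}(e_j-\wt e_j)+\sum_{\nu\in\cN_k}Y_\nu(g_{j,\nu}),\qquad b_{j,k}=\E_\p X_{j,k}-\theta_j .
\end{equation}
Replacing the Riemann sums by integrals would make $b_{j,k}$ zero, so $b_{j,k}$ is a pure discretization error. By Proposition \ref{P3}, the sum over $\cN_k$ in \eqref{X} has variance at most $\sigma v_j$, where
$$
v_j=\frac{C_1}{q}\Big(\frac{1+|j|}{m}\Big)^{d-1},
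$$
and there is a constant $\gamma=\gamma(d)\in(0,1]$ with $6\gamma\sigma v_j\le V_j$ for all $j\in\cS$. For each $j$ we keep $2K$ indices $k$ such that $\nu_j\notin\cN_k$, and we relabel the corresponding replicates $X_1,\dots,X_{2K}$.

\medskip\noindent{\bf Weights.}
Fix $\delta\in[0,1]$ and put $\bar K=2^{-16}\gamma K$. Let $\ell_0$ be the largest power of two not exceeding $\max(1,\delta\bar K/24)$. Let $\ell_1$ be the smallest power of two not less than $\ell_0+2\ln K$. We take $m_0$ so large that
\begin{equation}\label{l1}
\ell_1\le 2+\bar K/12+4\ln K\le\bar K/6 .
\end{equation}
A \emph{level} is a power of two $\ell\in[\ell_0,\ell_1]$. At level $\ell$, cut $X_1,\dots,X_K$ into $\ell$ blocks of equal size. For $U\ge0$ and $\ell>1$, let $\Gamma_\ell(U)$ be the event that at least $\ell/2$ block means exceed $64\sqrt{U\ell/K}$ in modulus. Let $\Gamma_1(U)$ be the sure event. Define
\begin{equation}\label{weight}
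\lambda_j^*(U)=\max_{\ell}\ \omega_\ell\mathbf 1_{\Gamma_\ell(U)},\qquad
\omega_\ell=\min(1,8\ell/\bar K)\ \text{ for }\ell<\ell_1,\qquad \omega_{\ell_1}=1 .
\end{equation}
The last observation in each direction is pure noise, because $s_{\nu,q}\ge1$. We set
\begin{equation}\label{est}
\wh\sigma=\frac1N\sum_{\nu\in\cN}y_{\nu,q}^2,\qquad
\wh S_*=\sum_{j\in\cS}\lambda_j^*(2\wh\sigma v_j)\,\bar X_j\,\Phi_j ,
\end{equation}
where $\bar X_j$ is the mean of the replicates $X_{K+1},\dots,X_{2K}$ of $\theta_j$.

For arbitrary $q\ge m\ge1$, put $\bar m=\min(m,\lfloor q/C_0\rfloor)$. If $\bar m\ge m_0$, we use the construction above with $\bar m$ in place of $m$, keeping all $N$ directions in $\wh\sigma$. Otherwise $m$ is bounded by a constant, and we take $\wh S_*=\wh S_\lambda$ with $\lambda\equiv1$.

\section{Main results}\label{s3}

The remainder terms are expressed through
$$
\Psi_\p(\delta)=\frac\sigma q\Big(m^{d-3}e^{-c\delta m}+m^{d-1}\alpha_\p\Big),\qquad \alpha_\p=\P_\p(\wh\sigma<\sigma/2),
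$$
and, in the regular case, through the discretization error
$$
\cB(S)=\sum_{j\in\cS}\Big(|b_j|^2+\frac1K\sum_{k=0}^{2K}|b_{j,k}|^2\Big).
$$

\begin{theorem}\label{T1}
Assume \eqref{reg}. For every $\delta\in[0,1]$, every $S$ and every centered $\p$ with finite variance,
\begin{equation}\label{main1}
\cR_\p(\wh S_*,S)\le(1+\delta)\,\cO_\p(S)+C\Psi_\p(\delta)+C\cB(S).
\end{equation}
More precisely, the first term on the right can be replaced by
\begin{equation}\label{main2}
\sum_{j\notin\cS}|\theta_j|^2+\sum_{j\in\cS}\min\Big\{(1+\delta)\rho_j,\ C\sigma\,(\delta m+\ln m)\frac{(1+|j|)^{d-1}}{n}\Big\}.
\end{equation}
\end{theorem}

Next we bound $\alpha_\p$ and $\cB(S)$.

\begin{proposition}\label{Prem}
{\rm(i)} For every $\p$ there is $c_\p>0$ such that $\alpha_\p\le e^{-c_\p N}$. If $\E_\p\xi^4\le\kappa\sigma^2$, one can take $c_\p=1/(8\kappa)$.

{\rm(ii)} If \eqref{reg} holds and $S\in H^1(\R^d)$, then $\cB(S)\le C(1+m^2/q)\,q^{-2}\|\nabla S\|^2$.
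\end{proposition}

This yields an inequality on the whole range of $m$ and $q$ allowed in \eqref{FPineq}.

\begin{theorem}\label{T2}
For all $q\ge m\ge1$, $\delta\in[0,1]$, $S\in H^1(\R^d)$ and every centered $\p$ with finite variance,
\begin{equation}\label{main3}
\cR_\p(\wh S_*,S)\le(1+\delta)\,\cO_\p(S)+C\Psi_\p(\delta)+C\Big(1+\frac{m^2}{q}\Big)\frac{\|\nabla S\|^2}{q^2}.
\end{equation}
\end{theorem}

For the robust risk, let $\mathcal P$ be any family of centered distributions with $\sigma\le\varsigma$ and $\E_\p\xi^4\le\kappa\sigma^2$. The procedure uses neither $\varsigma$ nor $\kappa$. Put $\delta_m=\min(1,C_2\ln m/m)$, where $C_2=C_2(d)$ is large enough.

\begin{corollary}\label{Crob}
Let $S\in H^1(\R^d)$, and let $\lambda$ range over $[0,1]^{\cS}$.

{\rm(i)} If $d\in\{2,3\}$, $q\ge m$ and $\delta=0$, then
$$
\cR^*(\wh S_*,S)\le\inf_\lambda\cR^*(\wh S_\lambda,S)+C\,\frac{\kappa\varsigma+\|\nabla S\|^2}{q}.
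$$

{\rm(ii)} If $d\ge2$, $q\ge m^d$ and $\delta=\delta_m$, then
$$
\cR^*(\wh S_*,S)\le\Big(1+C_2\frac{\ln m}{m}\Big)\inf_\lambda\cR^*(\wh S_\lambda,S)+C\,\frac{\kappa^2\varsigma+\|\nabla S\|^2}{n}.
$$
\end{corollary}

The next theorem shows that the remainder is optimal. It also shows that the gain is out of reach of every selection or aggregation rule based on the $\wh\theta_j$.

\begin{theorem}\label{T3}
There are constants $\delta_0,m_1,C_3>0$, depending only on $d$, with the following property. Let $\p$ be Gaussian, $m\ge m_1$, $q\ge m^2$ and $0\le\delta\le\delta_0$. Let $\Theta$ be the set of images $S\in H^1(\R^d)$ with $\|\nabla S\|^2\le C_3\sigma m^d/q$.

{\rm(i)} Every estimator $\wt S$, even one that uses $\sigma$, satisfies
$$
\sup_{S\in\Theta}\big(\cR_\p(\wt S,S)-(1+\delta)\cO_\p(S)\big)\ge c\,\frac{\sigma m^{d-3}}{q}\,e^{-C\delta m}.
$$

{\rm(ii)} If $\wt S$ is a function of $(\wh\theta_j)_{j\in\cS}$, this supremum is at least $c\,\sigma m^{d-2+4/(d+2)}/q$.
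\end{theorem}

On $\Theta$ the last term of \eqref{main3} is at most $C\sigma m^{d-4}/q$. Theorems \ref{T2} and \ref{T3} therefore give, for Gaussian noise and $q\ge m^2$,
$$
\inf_{\wt S}\ \sup_{S\in\Theta}\big(\cR_\p(\wt S,S)-\cO_\p(S)\big)\asymp\frac{\sigma m^{d-3}}{q}.
$$
In particular, the best of all weights can be matched with leading constant one and remainder $O(\sigma/q)$ on $\Theta$ if and only if $d\le3$.

Finally, \eqref{main2} shows that $\wh S_*$ can be much better than the oracle.

\begin{corollary}\label{Crate}
Fix an integer $\beta\ge1$, a number $q_*\ge1$ and a distribution $\p$ with finite fourth moment. Let $W$ be the set of images with $\|S\|_{H^\beta}\le1$. Let $m^d\le q\le q_*m^d$ and $\delta=\delta_m$. For large $m$, with constants depending on $d,\beta,q_*,\p$,
$$
\sup_{S\in W}\cR_\p(\wh S_*,S)\le C\Big(\frac{\ln n}{n}\Big)^{\frac{2\beta}{2\beta+2d-1}},\qquad
\sup_{S\in W}\cO_\p(S)\ge c\,n^{-\frac{\beta}{2\beta+d}} .
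$$
\end{corollary}

The first exponent is larger than the second. It is the minimax exponent known for tomography with uniformly spread observations \cite{KT,CT}.

\begin{remark}
The stochastic remainder $\Psi_\p(\delta)$ is at most a constant times the remainder in \eqref{FPineq} for every $\delta$ when $d\le4$, and for $\delta\ge\delta_m$ in every dimension. For $d\ge5$ and smaller $\delta$ it can be larger; Theorem \ref{T3} shows that this is the price of competing with all weights. Our discretization term differs from that of \cite{FP}, and we bound it only for $S\in H^1$. This class contains the Lipschitz images, for which \cite{FP} bounds its own term. The constants in our construction are very large, and we have not tried to optimize them.
\end{remark}

\section{Properties of the regression model (\ref{model})}\label{s4}

We begin with the sampling property of the design. It holds for degree $Am$ with $A$ arbitrarily large, which is what allows us to reach every frequency in $\cS$.

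\begin{proposition}\label{P1}
For every $A\ge1$ there are $c,C>0$, depending on $A$ and $d$, such that for large $m$ the set $\cN$ contains at least $cm$ disjoint subsets $\cN_k$, each of which satisfies
\begin{equation}\label{MZ}
\int_\Sp|f|^2\le Cm^{1-d}\sum_{\nu\in\cN_k}|f(\nu)|^2
\end{equation}
for all polynomials $f$ of degree at most $Am$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $A$.

\emph{Step 1: sampling away from the gaps.} Fix a small $\varepsilon>0$. Let $T$ be given by Lemma \ref{Llow}, and set
$$
E=\{x\in\Sp:\ |z\cdot x|<T/m\text{ for some }z\in\Z^d,\ 0<|z|\le T\}.
$$
Choose a maximal family of points $x_i\in\Sp\setminus E$ with mutual distances greater than $2\varepsilon/m$. The caps $B(x_i,\varepsilon/m)$ are disjoint, and each contains at least $c_\varepsilon m$ points of $\cN$. Form $\lfloor c_\varepsilon m\rfloor$ disjoint sets $\cN_k$ by giving each of them one point from every cap.

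Every $x\notin E$ lies within $3\varepsilon/m$ of $\cN_k$. For a polynomial $g$ of degree at most $(A+1)m$, Lemma \ref{Losc} therefore gives
$$
\int_{\Sp\setminus E}|g|^2\le Cm^{1-d}\sum_{\nu\in\cN_k}|g(\nu)|^2+C\varepsilon^2\int_\Sp|g|^2 ,
$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon^2\le1/2$. Then
\begin{equation}\label{step1}
\int_\Sp|g|^2\le2\int_E|g|^2+Cm^{1-d}\sum_{\nu\in\cN_k}|g(\nu)|^2 .
\end{equation}

\emph{Step 2: removing $E$.} Let $J$ be the number of $z\in\Z^d$ with $0<|z|\le T$, and let $p$ be a large integer. For large $m$ there is an odd integer $u\in[m/(4Jp),m/(2Jp)]$. The formula
$$
\phi_0(\sin t)=1-\Big(\frac{\sin ut}{u\sin t}\Big)^2
$$
defines a polynomial of degree $2u-2$ with values in $[0,1]$ on $[-1,1]$. We have $\phi_0(s)\ge3/4$ for $2/u\le|s|\le1$. Since $\phi_0(0)=0$, Bernstein's inequality for trigonometric polynomials gives $\phi_0(s)\le\pi u|s|$. Put
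$$
\phi(x)=\prod_{0<|z|\le T}\phi_0(z\cdot x/|z|)^p .
$$
This polynomial has degree at most $m$. It satisfies $0\le\phi\le1$ on $\Sp$ and $\phi\le(2T/p)^p$ on $E$. Outside the $J$ strips $\{|z\cdot x|/|z|<2/u\}$ it is at least $(3/4)^{Jp}$.

Apply Lemma \ref{Lremez} to $f$ with $h=2/u$, noting that $Amh\le8AJp$. For large $m$ we get $\int|f|^2\le e^{C'p}\int|\phi f|^2$, where $C'$ depends on $A,J,d$ but not on $p$. Inequality \eqref{step1} with $g=\phi f$ now yields
$$
\int_\Sp|f|^2\le2e^{C'p}\Big(\frac{2T}{p}\Big)^{2p}\int_\Sp|f|^2+Ce^{C'p}m^{1-d}\sum_{\nu\in\cN_k}|f(\nu)|^2 .
$$
Choose $p$ so that the first coefficient is at most $1/2$. This proves \eqref{MZ}.
\end{proof}

From now on $A=70d$, and $\cN_0,\dots,\cN_{2K}$ are taken among these sets. Let $B_2$ be the ball of radius $2$, and let $\|g\|_I$ be the $L_2$ norm on $I=[-3/2,3/2]$. Let $\mathcal V_l\subset L_2(B_2)$ be the space of polynomials of degree at most $l$ that are orthogonal to all polynomials of lower degree. Let $\Pi_l$ be the orthogonal projection onto $\mathcal V_l$.

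\begin{proposition}\label{P2}
For each $k$ there is a linear map that assigns to a polynomial $P$ on $\R^d$ of degree at most $D$ univariate polynomials $(g_\nu)_{\nu\in\cN_k}$ of degree at most $D$, such that $P(x)=\sum_\nu g_\nu(\nu\cdot x)$ and
\begin{equation}\label{ridge}
\sum_{\nu\in\cN_k}\|g_\nu\|_I^2\le C\sum_{l=0}^D\Big(\frac{l+1}{m}\Big)^{d-1}\|\Pi_lP\|^2_{L_2(B_2)}\le C\|P\|^2_{L_2(B_2)} .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal U_l$ be the orthonormal polynomials on $[-2,2]$ for the weight equal to the volume of the section $B_2\cap\{x_1=s\}$. They are rescaled Gegenbauer polynomials of index $d/2$. Put $u_{l,\nu}(x)=\mathcal U_l(\nu\cdot x)$. We use the following known facts \cite[Section 3]{Pet}, which express the singular value decomposition of the Radon transform on a ball: $u_{l,\nu}\in\mathcal V_l$, and
$$
\|Q\|^2_{L_2(B_2)}=\binom{l+d-1}{d-1}\int_\Sp|\langle Q,u_{l,\nu}\rangle|^2\,d\nu\qquad\text{for }Q\in\mathcal V_l .
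$$
The function $\nu\mapsto\langle Q,u_{l,\nu}\rangle$ is a polynomial of degree at most $l$. For $l\le D$, \eqref{MZ} gives
$$
\|Q\|^2_{L_2(B_2)}\le C\Big(\frac{l+1}{m}\Big)^{d-1}\sum_{\nu\in\cN_k}|\langle Q,u_{l,\nu}\rangle|^2 .
$$
Hence the map $(c_\nu)\mapsto\sum_\nu c_\nu u_{l,\nu}$ is onto $\mathcal V_l$, and its pseudo-inverse has squared norm at most $C((l+1)/m)^{d-1}$. Let $(c_{l,\nu})_\nu$ be the image of $\Pi_lP$ under this pseudo-inverse, and set $g_\nu=\sum_lc_{l,\nu}\mathcal U_l$. The weight is bounded below on $I$, so $\|g_\nu\|_I^2\le C\sum_l|c_{l,\nu}|^2$. This gives \eqref{ridge}.
\end{proof}

\begin{proposition}\label{P3}
Assume \eqref{reg}. For all $j\in\cS$ and all $k$,
\begin{gather}
c\sigma/q\le V_j\le C\sigma/q,\qquad \operatorname{Var}\sum_{\nu\in\cN_k}Y_\nu(g_{j,\nu})\le\sigma v_j,\label{var}\\
|e_j-\wt e_j|\le2^{-D}\quad\text{and}\quad|(e_j-\wt e_j)'|\le2^{-D}\quad\text{on }[-2,2].\label{taylor}
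\end{gather}
\end{proposition}

\begin{proof}
Write $\nu=\nu_j$. The coefficient of $y_{\nu,l}$ in $\wh\theta_j$ is $\chi_j\Delta_\nu e_j(s_{\nu,l})$, where $\chi_j=\Delta_\nu^{-1}\int_0^{\Delta_\nu}e^{i\pi|j|t}dt$. Since $|j|\le q/4$,
\begin{equation}\label{chi}
2/\pi\le|\chi_j|\le1,\qquad|\chi_j-1|\le C|j|/q .
\end{equation}
Thus $V_j=2^{-d}\sigma q\Delta_\nu^2|\chi_j|^2\asymp\sigma/q$.

For $l\ge\max(1,70|j|)$, the Taylor polynomial of degree $l-1$ approximates $e_j$ on $[-2,2]$ within $(2\pi|j|)^l/l!\le4^{-l}$. Applying this to $e_j$ and to $e_j'=-i\pi|j|e_j$ gives \eqref{taylor}. It also gives $\|P_j\|_{L_2(B_2)}\le C$, and $\|\Pi_lP_j\|_{L_2(B_2)}\le C4^{-l}$ for $70|j|<l\le D$. By \eqref{ridge},
$$
\sum_{\nu\in\cN_k}\|g_{j,\nu}\|_I^2\le C\big((1+|j|)/m\big)^{d-1}.
$$
Lemma \ref{Lquad} gives $\operatorname{Var}Y_\nu(g)\le C\sigma\|g\|_I^2/q$. Since different directions are independent, \eqref{var} follows for a suitable $C_1$.
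\end{proof}

We now study the weight \eqref{weight} for a single coefficient, dropping the index $j$. Put
$$
G(\theta,V)=\frac{|\theta|^2V}{|\theta|^2+V}.
$$
This function is concave and nondecreasing in $V$.

\begin{proposition}\label{P4}
Let $X_1,\dots,X_{2K}$ be independent complex random variables with variances at most $U>0$. Let $\theta\in\mathbb C$ and $\bar b^2=K^{-1}\sum_{k=1}^{2K}|\E X_k-\theta|^2$. Then
$$
F(U):=|\theta|^2\,\E(1-\lambda^*(U))+\frac UK\,\E\lambda^*(U)^2
$$
satisfies
\begin{equation}\label{F}
F(U)\le\min\Big\{(1+\delta)G(\theta,\gamma U),\ \frac{CU\ell_1}{K}\Big\}+C\bar b^2+\frac{CU}{K^3}\,e^{-c\delta K}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\lambda=\lambda^*(U)$, $\Gamma_\ell=\Gamma_\ell(U)$ and $t_\ell^2=U\ell/K$. A block mean at level $\ell$ has variance at most $t_\ell^2$. Call a block \emph{biased} if the expectation of its mean differs from $\theta$ by more than $2\bar b$. By Jensen's and Markov's inequalities, at most $\ell/4$ blocks are biased. We need two estimates.

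(a) \emph{If $|\theta|+2\bar b\le32t_\ell$, then $\P(\Gamma_\ell)\le e^{1-\ell}$.} This is trivial for $\ell=1$. For $\ell>1$, on $\Gamma_\ell$ at least $\ell/4$ block means deviate from their expectations by more than $32t_\ell$. By Chebyshev's inequality and independence, this has probability at most $2^\ell(2^{-10})^{\ell/4}\le e^{-\ell}$.

(b) \emph{If $|\theta|\ge\max(2^8t_\ell,8\bar b)$, then $\P(\Gamma_\ell^c)\le16t_\ell^2/|\theta|^2$.} Indeed, outside $\Gamma_\ell$ at least $\ell/4$ unbiased blocks have a mean of modulus at most $|\theta|/4$. Each of these means deviates from its expectation by at least $|\theta|/2$. The expected number of such deviations is at most $4\ell t_\ell^2/|\theta|^2$, and Markov's inequality applies.

Since $\lambda=1$ on $\Gamma_{\ell_1}$, estimate (b) gives, for every $\theta$,
\begin{equation}\label{F1}
F(U)\le|\theta|^2\P(\Gamma_{\ell_1}^c)+\frac UK\le(2^{16}+1)\frac{U\ell_1}{K}+64\bar b^2 .
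\end{equation}
This is the second bound in \eqref{F}.

For the first bound, suppose that $|\theta|+2\bar b\le32t_{\ell_0}$. Then (a) applies at every level. Since $\ell_1\ge\ell_0+2\ln K$ and $\ell_0\ge\delta\bar K/48$,
$$
\E\lambda^2\le\sum_{\ell_0\le\ell<\ell_1}(8\ell/\bar K)^2e^{1-\ell}+e^{1-\ell_1}\le CK^{-2}e^{-c\delta K}.
$$
If instead $|\theta|+2\bar b>32t_{\ell_0}$, then $U/K\le t_{\ell_0}^2\le|\theta|^2/2+\bar b^2$. In both cases
\begin{equation}\label{F2}
F(U)\le|\theta|^2\big(1-\tfrac12\E\lambda\big)+\bar b^2+CUK^{-3}e^{-c\delta K}.
\end{equation}
Put $z=|\theta|^2/(\gamma U)$, so that $G(\theta,\gamma U)=|\theta|^2/(1+z)$. We distinguish three cases.

If $z\ge1/4$, then $G(\theta,\gamma U)\ge\gamma U/5$. By \eqref{l1}, this is at least the first term on the right of \eqref{F1}.

If $z\le\delta$ or $|\theta|\le8\bar b$, then $|\theta|^2\le(1+\delta)G(\theta,\gamma U)+64\bar b^2$, and \eqref{F2} suffices.

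In the remaining case $\delta<z<1/4$ and $|\theta|>8\bar b$. Let $\ell$ be the largest power of two not exceeding $\min\{\ell_1,\max(1,z\bar K)\}$. It is a level, because $z>\delta$. Either $\ell=\ell_1$ or $\ell>z\bar K/2$, so $\omega_\ell\ge4z$. Also, either $\ell=1$, or $\ell\le z\bar K$, which means $2^{16}t_\ell^2\le|\theta|^2$. By (b), $\P(\Gamma_\ell)\ge1/2$ in either case. Thus $\E\lambda\ge2z$, and \eqref{F2} gives the result since $1-z\le1/(1+z)$.
\end{proof}

\section{Proofs}\label{s5}

\subsection{Proof of Theorem \ref{T1}}

We first bound the oracle from below. Minimizing over all complex $t$ gives $\rho_j\ge|\theta_j|^2V_j/(|a_j|^2+V_j)$. The right side is a convex decreasing function of $|a_j|^2$, and $|a_j|^2\le2|\theta_j|^2+2|b_j|^2$. Taking the tangent at $2|\theta_j|^2$, we obtain
\begin{equation}\label{orlow}
\rho_j\ge\frac{|\theta_j|^2V_j}{2|\theta_j|^2+V_j}-\frac{2|b_j|^2|\theta_j|^2V_j}{(2|\theta_j|^2+V_j)^2}\ge G(\theta_j,V_j/2)-\frac{|b_j|^2}{4}.
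\end{equation}

Fix $j$. Condition on the errors $(\xi_{\nu,q})_{\nu\in\cN}$ and on all errors in the direction $\nu_j$. Then $\wh\sigma$ is fixed, and the $2K$ retained replicates are independent with variances at most $U_0=\sigma v_j$. Their conditional biases are $b_{j,k}+\zeta_j$, where $\zeta_j$ is the centered version of $Y_{\nu_j}(e_j-\wt e_j)$. By \eqref{taylor}, the corresponding quantity $\bar b^2$ satisfies
\begin{equation}\label{bbar}
\E_\p\bar b^2\le\frac2K\sum_{k=0}^{2K}|b_{j,k}|^2+C4^{-D}\frac\sigma q .
\end{equation}

Let $\lambda=\lambda_j^*(2\wh\sigma v_j)$. It is conditionally independent of $\bar X_j$. For every complex $b$, convexity gives $|\lambda(\theta_j+b)-\theta_j|^2\le(1-\lambda)|\theta_j|^2+|b|^2$. Writing $\E'$ for the conditional expectation, we get
$$
\E'|\lambda\bar X_j-\theta_j|^2\le|\theta_j|^2\E'(1-\lambda)+\bar b^2+\frac{U_0}{K}\E'\lambda^2 .
$$
Put $\wt U=\max(2\wh\sigma,\sigma)v_j\ge U_0$, and let $F$ be computed under the conditional law. If $\wh\sigma\ge\sigma/2$, the right side is at most $F(\wt U)+\bar b^2$. Otherwise $\lambda\ge\lambda_j^*(\wt U)$, because $\lambda_j^*$ is nonincreasing, and the right side is at most $F(\wt U)+\bar b^2+U_0/K$.

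Apply Proposition \ref{P4} with $U=\wt U$. The bound \eqref{F} is concave and nondecreasing in $U$, and $\E_\p\wt U\le3\sigma v_j$. Since $3\gamma\sigma v_j\le V_j/2$, Jensen's inequality and \eqref{orlow} give
\begin{align*}
\E_\p|\lambda\bar X_j-\theta_j|^2\le{}&\min\Big\{(1+\delta)\rho_j,\ \frac{C\sigma v_j\ell_1}{K}\Big\}+\frac{|b_j|^2}{2}+C\,\E_\p\bar b^2\\
&+C\sigma v_j\Big(\frac{e^{-c\delta K}}{K^3}+\frac{\alpha_\p}{K}\Big).
\end{align*}
We have $K\asymp m$, $\ell_1\le C(\delta m+\ln m)$, $v_j/K\le C(1+|j|)^{d-1}/n$ and $\sum_jv_j\le Cm^d/q$. Summed over $j$, the last term of \eqref{bbar} is at most $C\sigma m^{d-3}e^{-m}/q$. Parseval's identity now gives \eqref{main2}, and hence \eqref{main1}. \qed

\subsection{Proof of Proposition \ref{Prem}}

(i) For $t>0$ we have $\alpha_\p\le(e^{t\sigma/2}\E_\p e^{-t\xi^2})^N$. The expression in parentheses equals $1-t\sigma/2+o(t)$ as $t\to0$, which proves the first claim. If $\E_\p\xi^4\le\kappa\sigma^2$, it is at most $\exp(-t\sigma/2+t^2\kappa\sigma^2/2)$. Take $t=1/(2\kappa\sigma)$.

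(ii) We use the following standard facts:
\begin{gather*}
\cF r_\nu(t)=\cF S(t\nu),\qquad |t\,\cF S(t\nu)|=|\cF(\nabla S)(t\nu)|,\\
\|r_\nu\|+\|r_\nu'\|\le C\|\nabla S\|,\qquad\sum_{j\in\Z^d}\pi^2|j|^2|\theta_j|^2=\|\nabla S\|^2 .
\end{gather*}

First consider $b_j$. We have $a_j=\chi_j\Delta_{\nu_j}\sum_{l\in\Z}(e_jr_{\nu_j})(s_{\nu_j,l})$. Put $t_{j,h}=\pi|j|+2\pi h/\Delta_{\nu_j}$ for $h\in\Z$. Poisson's formula and \eqref{chi} give
$$
|b_j|\le\frac{C|j|\,|\theta_j|}{q}+\sum_{h\ne0}|\cF S(t_{j,h}\nu_j)| .
$$
For $h\ne0$ we have $|t_{j,h}|\ge\pi|h|q/4$. By the Cauchy--Schwarz inequality,
$$
|b_j|^2\le\frac{C}{q^2}\Big(|j|^2|\theta_j|^2+\sum_{h\ne0}|\cF(\nabla S)(t_{j,h}\nu_j)|^2\Big).
$$
The numbers $t_{j,h}$ belonging to one direction are $\pi$-separated. Lemma \ref{Lcar} therefore yields
\begin{equation}\label{bsum}
\sum_{j\in\cS}|b_j|^2\le C(1+m^2/q)\,q^{-2}\|\nabla S\|^2 .
\end{equation}

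Now fix $k$, and let $\cE_\nu$ be the quadrature error of Lemma \ref{Lquad} for the grid in direction $\nu$. Let $(z_j)_{j\in\cS}$ be complex numbers with $\sum|z_j|^2=1$. Put $P=\sum_jz_jP_j$ and $g_\nu=\sum_jz_jg_{j,\nu}$. The functions $\overline{\Phi_j}$ are orthonormal and $2$-periodic in each variable, so \eqref{taylor} gives $\|P\|_{L_2(B_2)}\le C$. By the linearity in Proposition \ref{P2}, $\sum_{\nu\in\cN_k}\|g_\nu\|_I^2\le C$. Since $\int g\,r_\nu=\int S(x)g(\nu\cdot x)\,dx$,
$$
\sum_jz_jb_{j,k}=\sum_{\nu\in\cN_k}\cE_\nu(g_\nu r_\nu)+\sum_jz_j\,\cE_{\nu_j}\big((e_j-\wt e_j)r_{\nu_j}\big).
$$
By \eqref{taylor} and \eqref{riem}, the second sum has modulus at most $Cm^{d/2}2^{-D}\|\nabla S\|/q$. By Lemma \ref{Lquad}, the squared modulus of the first sum is at most
$$
\frac C{q^2}\sum_{\nu\in\cN}\Big(\int_{|t|\ge q/2}|\cF(\nabla S)(t\nu)|^2dt+4^{-D}\|\nabla S\|^2\Big).
$$
By Lemma \ref{Lcar} this is at most $C(1+m^2/q)q^{-2}\|\nabla S\|^2$. Taking the supremum over $(z_j)$ gives the same bound for $\sum_j|b_{j,k}|^2$. Together with \eqref{bsum}, this proves (ii). \qed

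\subsection{Proofs of Theorem \ref{T2} and Corollary \ref{Crob}}

Suppose that $\bar m\ge m_0$. Then $\bar m\ge m/(2C_0)$, and we apply Theorem \ref{T1} and Proposition \ref{Prem}(ii) with $\bar m$. Computing $\wh\sigma$ from all $N$ directions changes nothing in their proofs. If $\bar m<m$, then $\bar m\ge q/(2C_0)$. In that case the oracle risk for $\bar m$ exceeds $\cO_\p(S)$ by at most
$$
\sum_{|j|_\infty>\bar m}|\theta_j|^2\le C\|\nabla S\|^2/q^2 .
$$
This proves \eqref{main3}.

If $\bar m<m_0$, then $m\le C$. We always have $V_j\le C\sigma/q$ and $|b_j|\le\Delta_{\nu_j}\int|r_{\nu_j}'|\le C\|\nabla S\|/q$. The risk for $\lambda\equiv1$ is therefore at most $\sum_{j\notin\cS}|\theta_j|^2+C\sigma/q+C\|\nabla S\|^2/q^2$, and \eqref{main3} follows again.

For the corollary, note that $\sup_{\p}\cO_\p(S)\le\inf_\lambda\cR^*(\wh S_\lambda,S)$. Proposition \ref{Prem}(i) gives $\alpha_\p\le C\kappa m^{-d}$ and $\alpha_\p\le C\kappa^2m^{-2d}$. For (i), use the first bound and $(1+m^2/q)q^{-2}\le2/q$. For (ii), use the second bound, choose $C_2$ so that $m^{d-3}e^{-c\delta_mm}\le Cm^{-d}$, and note that $(1+m^2/q)q^{-2}\le C/n$ when $q\ge m^d$. \qed

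\subsection{Proof of Theorem \ref{T3}}

We use a sparse prior with independent groups, a standard device in sequence models. Put $(M,Z)=(m,m)$ in case (i) and $(M,Z)=(m^{d/(d+2)},1)$ in case (ii). Fix a smooth function $w$ with $0\le w\le1$, supported in the open unit ball and equal to $1$ on $[-1/d,1/d]^d$. Let $\mathcal J=d\Z^d\cap[M/2,M]^d$, so that $\card\mathcal J\asymp M^d$. For $\tau\in\R^{\mathcal J}$ set
$$
h_\tau(x)=\sum_{j\in\mathcal J}\tau_j\cos(\pi j\cdot x),\qquad S_\tau=wh_\tau,\qquad f_j(x)=w(x)\cos(\pi j\cdot x).
$$
The function $h_\tau$ is $2/d$-periodic in each variable and $\|h_\tau\|\asymp|\tau|$. Hence
\begin{equation}\label{Stau}
\|S_\tau\|\le C|\tau|,\qquad\|\nabla S_\tau\|\le CM|\tau|,\qquad\langle S_\tau,h_\tau\rangle\ge c|\tau|^2 .
\end{equation}

\emph{Step 1: the oracle.} Suppose that each $\tau_j$ is $0$ or $\pm\tau_*$, where $\tau_*^2=u\sigma/q$ and $0<u\le1$. Let $\mathcal A=\{\pm j:\tau_j\ne0\}$. Since $h_\tau$ lies in the span of $(\Phi_j)_{j\in\mathcal A}$, \eqref{Stau} gives $\sum_{\mathcal A}|\theta_j|^2\asymp|\tau|^2$. By \eqref{bsum} and $q\ge m^2$, we have $\sum_j|b_j|^2\le C|\tau|^2/m^2$. Also $\sum_{\mathcal A}V_j\le C|\tau|^2/u$. For large $m$, the weight $\lambda=t\mathbf 1_{\mathcal A}$ therefore has risk
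$$
\|S_\tau\|^2-2t\sum_{\mathcal A}\operatorname{Re}(\overline{\theta_j}a_j)+t^2\sum_{\mathcal A}(|a_j|^2+V_j)\le\|S_\tau\|^2-ct|\tau|^2+\frac{Ct^2|\tau|^2}{u}.
$$
Taking $t$ to be a small multiple of $u$, we get $\cO_\p(S_\tau)\le\|S_\tau\|^2-2c_1u|\tau|^2$ for some $c_1>0$. Choose $u=C_4\delta+1/(2Z)$ with $C_4$ large, and $\delta_0=1/(2C_4)$. Then
\begin{equation}\label{orup}
(1+\delta)\cO_\p(S_\tau)\le\|S_\tau\|^2-c_1u|\tau|^2 .
\end{equation}

\emph{Step 2: the information.} In case (i), let $\mathbf y\in\R^n$ be the vector of observations. In case (ii), let $\mathbf y$ be its orthogonal projection onto the span of the vectors $(\cos\pi|j|s_{\nu_j,l})_l$ and $(\sin\pi|j|s_{\nu_j,l})_l$, $j\in\cS$, each placed in the coordinates of direction $\nu_j$. In both cases $\wt S$ is a function of $\mathbf y$, and $\mathbf y$ is an isotropic Gaussian vector of variance $\sigma$ in the relevant space. Let $\mu_j$ be its mean when $S=f_j$. We claim that
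\begin{equation}\label{info}
|\mu_j|^2\le CqZ .
\end{equation}

In case (i), \eqref{riem2} gives
$$
|\mu_j|^2\le Cq\sum_{\nu\in\cN}\int(1+t^2/q^2)\,|\cF f_j(t\nu)|^2dt .
$$
By Lemma \ref{Lcar}, the range $|t|\ge m$ contributes at most $Cm(\|f_j\|^2+\|\nabla f_j\|^2/q^2)\le Cm$ to the sum. For $|t|<m$ we have $|t\nu\pm\pi j|\ge m$, so $|\cF f_j(t\nu)|\le Cm^{-d}$. This range contributes at most $C$.

In case (ii), the numbers $|j'|L_\nu$, for $j'\in\cS$ with $\nu_{j'}=\nu$, are distinct integers in $[0,q/2)$. The vectors $(e^{\pm i\pi|j'|s_{\nu,l}})_l$ with different frequencies are thus orthogonal, of squared norm $q$. By \eqref{chi} and \eqref{bsum} for the image $f_j$, we get $|\mu_j|^2\le Cq\sum_{j'}|a_{j'}|^2\le Cq$. This proves \eqref{info}. In particular $4\tau_*^2|\mu_j|^2/\sigma\le C_5uZ$ for some $C_5\ge1$.

\emph{Step 3: the prior.} Let $\varpi=c_2ue^{-C_5uZ}$, with $c_2\le1$ to be chosen. Split $\mathcal J$ into at most $1+2\varpi\card\mathcal J$ groups of size at most $1/\varpi$. Independently in each group, make at most one coordinate nonzero: each of the outcomes $\tau_j=\tau_*$ and $\tau_j=-\tau_*$ has probability $\varpi/2$. Since $u\varpi\le C/Z^2$, we have almost surely
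$$
\|\nabla S_\tau\|^2\le CM^2\tau_*^2(1+\varpi M^d)\le\frac{C\sigma}{q}\Big(M^2+\frac{M^{d+2}}{Z^2}\Big)\le\frac{C_3\sigma m^d}{q}.
$$
So the prior is carried by $\Theta$.

Fix $j$. Revealing the other groups can only increase $\E|\E(\tau_j\mid\mathbf y)|^2$, so we may subtract their contribution from $\mathbf y$. Let $\mathcal L_\mu$ be the likelihood ratio of the mean $\mu$ against the mean $0$. Let $\bar{\mathcal L}$ be its prior average over the outcomes in the group of $j$. The posterior mean of $\tau_j$ is then
$$
\tau_*\varpi\,\frac{\mathcal L_{\tau_*\mu_j}-\mathcal L_{-\tau_*\mu_j}}{2\bar{\mathcal L}} .
$$
By Jensen's inequality, $1/\bar{\mathcal L}$ is at most the prior average of $1/\mathcal L_{\mu'}$. Under the mean $0$ we have $\E_0(\mathcal L_\mu^2/\mathcal L_{\mu'})=e^{|\mu-\mu'|^2/\sigma}$. Therefore
$$
\E|\E(\tau_j\mid\mathbf y)|^2\le\tau_*^2\varpi^2e^{C_5uZ}=c_2u\varpi\tau_*^2 .
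$$
The Bayes risk equals $\E\|S_\tau\|^2-\E\|S_{\E(\tau\mid\mathbf y)}\|^2$, and $\E|\tau|^2=\varpi\tau_*^2\card\mathcal J$. By \eqref{Stau} and \eqref{orup}, the prior average of $\cR_\p(\wt S,S_\tau)-(1+\delta)\cO_\p(S_\tau)$ is at least
$$
(c_1-Cc_2)\,u\varpi\tau_*^2\card\mathcal J\ge c\,\frac{\sigma M^d}{q}\,u^3e^{-C_5uZ}\ge c\,\frac{\sigma M^d}{qZ^3}\,e^{-C\delta Z},
$$
provided $c_2$ is small. The two choices of $(M,Z)$ give (i) and (ii), since $d^2/(d+2)=d-2+4/(d+2)$. \qed

\subsection{Proof of Corollary \ref{Crate}}

Here $n\asymp m^{2d}\asymp q^2$. As in Corollary \ref{Crob}(ii), $\Psi_\p(\delta_m)+\cB(S)\le C/n$ on $W$. Put $M=(n/\ln n)^{1/(2\beta+2d-1)}$, which is at most $m$ for large $m$. In \eqref{main2}, use the second term of the minimum for $|j|\le M$, and $\rho_j\le|\theta_j|^2$ otherwise. The risk is then at most $C(M^{2d-1}\ln n/n+M^{-2\beta}+1/n)$, which is the first claim.

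For the second claim, put $M=q^{1/(2\beta+d)}\le m$ and $S(x)=cM^{d/2-\beta}w(Mx)$, with $w$ as above and $c$ so small that $S\in W$. Since $w\ge0$, we have $|\theta_j|^2\ge c/q$ for $|j|\le M/4$. By \eqref{orlow}, \eqref{var} and \eqref{bsum},
$$
\cO_\p(S)\ge cM^d/q-C/q^2\ge c\,n^{-\beta/(2\beta+d)} . \qquad\qed
$$

\appendix
\section{Appendix}

\subsection{Properties of the lattice directions}

A vector of $\Z^d$ is \emph{primitive} if its coordinates have greatest common divisor one.

\begin{lemma}\label{Lup}
For $M\ge1$, $h>0$ and $x\in\Sp$, the number of primitive vectors $j$ with $|j|\le M$ and $j/|j|\in B(x,h)$ is at most $C(1+M^2h+M^dh^{d-1})$.
\end{lemma}

\begin{proof}
These vectors lie in the convex set $Q=\{y:|y|\le M,\ \operatorname{dist}(y,\R x)\le Mh\}$. Let $H$ be their linear span and $k=\dim H$. If $k\le1$, there are at most two of them. Otherwise we use Blichfeldt's inequality \cite{Bl}: a convex body in $H$ whose lattice points span $H$ affinely contains at most $k!\,\mathrm{vol}/\det+k$ points of the lattice. The lattice $\Z^d\cap H$ has determinant at least one. The space $H$ has an orthonormal basis in which $k-1$ vectors are orthogonal to $x$. Hence
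$$
\mathrm{vol}_k(Q\cap H)\le2^kM(Mh)^{k-1}\le2^d(M^2h+M^dh^{d-1}).\qedhere
$$
\end{proof}

\begin{lemma}\label{Llow}
For every $\varepsilon\in(0,1)$ there are $T\ge1$ and $c_\varepsilon>0$ with the following property. If $x\in\Sp$ and $|z\cdot x|\ge T/m$ for all $z\in\Z^d$ with $0<|z|\le T$, then $B(x,\varepsilon/m)$ contains at least $c_\varepsilon m$ points of $\cN$.
\end{lemma}

\begin{proof}
Let $\psi$ be a smooth $\Z^d$-periodic function with $0\le\psi\le1$, supported within $\varepsilon/8$ of $\Z^d$. Let $\psi_z$ be its Fourier coefficients, with $\psi_0>0$. If $T$ is large,
$$
\int_{m/4}^{3m/4}\psi(tx)\,dt\ge\frac m2\Big(\psi_0-\sum_{|z|>T}|\psi_z|\Big)-\frac m{\pi T}\sum_{z\ne0}|\psi_z|\ge\frac{\psi_0m}{4}.
$$
One lattice point contributes at most $1$ to the integral. So at least $\psi_0m/4$ lattice points lie within $\varepsilon/8$ of the segment $\{tx:m/4\le t\le3m/4\}$. They satisfy $0<|j|\le m$ and $j/|j|\in B(x,\varepsilon/m)$. It remains to count distinct directions.

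A primitive vector $j'$ has at most $m/|j'|$ positive multiples among these points. If $j'/|j'|\in B(x,\varepsilon/m)$, then $|j'|>T$. Otherwise there would be $z\in\Z^d$ orthogonal to $j'$ with $0<|z|\le|j'|\le T$, and then $|z\cdot x|\le T\varepsilon/m<T/m$. By Lemma \ref{Lup}, the primitive vectors with $T<|j'|\le m/T$ account for at most
$$
\sum_{M=2^i,\ T<M<2m/T}\frac{Cm}{M}\Big(1+\frac{M^2}{m}+\frac{M^d}{m^{d-1}}\Big)\le\frac{Cm}{T}
$$
of the points. This is at most $\psi_0m/8$ for large $T$. Every other direction accounts for at most $T$ points. We may thus take $c_\varepsilon=\psi_0/(8T)$.
\end{proof}

\subsection{Properties of polynomials on the sphere}

The first lemma is standard; see \cite[Chapter 5]{DX}.

\begin{lemma}\label{Losc}
If $g$ is a polynomial of degree at most $M\ge1$ and $Mh\le1$, then
$$
\int_\Sp\sup_{y\in B(x,h)}|g(y)-g(x)|^2dx\le C(Mh)^2\int_\Sp|g|^2 .
$$
\end{lemma}

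\begin{proof}
The rotation fields $x_a\partial_b-x_b\partial_a$ span the tangent spaces of $\Sp$. They preserve the polynomials of degree at most $M$ and have norm at most $M$ on this subspace of $L_2(\Sp)$. For $f$ in this subspace, apply the Sobolev inequality of order $d$ on $B(x,2/M)$, rescaled to unit size, and integrate in $x$. This gives $\int_\Sp\sup_{B(x,1/M)}|f|^2dx\le C\int_\Sp|f|^2$. Use this for $f=(x_a\partial_b-x_b\partial_a)g$, together with the mean value theorem.
\end{proof}

\begin{lemma}\label{Lremez}
Let $z_1,\dots,z_J\in\Sp$ and $E_h=\{x\in\Sp:\min_i|z_i\cdot x|<h\}$. There is $C_J$, depending only on $J$ and $d$, such that for $0<h\le1/C_J$ and every polynomial $f$ of degree at most $M$,
$$
\int_\Sp|f|^2\le4e^{C_JMh}\int_{\Sp\setminus E_h}|f|^2 .
$$
\end{lemma}

\begin{proof}
We use the Remez inequality \cite[Section 5.1]{BE}. It states that a real trigonometric polynomial of degree $M'$, bounded by $1$ in modulus outside a subset of the period of measure at most $s\le\pi/2$, is bounded by $e^{CM's}$ everywhere.

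Let $(x,y)$ be a uniformly distributed orthonormal pair, and put $x(t)=x\cos t+y\sin t$. Call this great circle \emph{good} if the projection of each $z_i$ onto its plane has length at least $\eta$. Write $z_i=ax+\sqrt{1-a^2}\,z_i'$ with a unit vector $z_i'\perp x$. The length in question is at least $|z_i'\cdot y|$. Given $x$, the vector $y$ is uniform on the unit sphere of $x^\perp$. So there is $\eta=\eta(J,d)>0$ such that $\P(\text{good}\mid x)\ge1/2$ for every $x$.

On a good circle, the set $\{t:x(t)\in E_h\}$ has measure at most $s=2\pi Jh/\eta$, and we may assume $s\le\pi/4$. Let $Q$ be the integral of $|f(x(t))|^2$ over the rest of the period. Then $|f(x(t))|^2\le Q/s$ outside a set of measure at most $2s$. Hence $|f(x(t))|^2\le e^{CMs}Q/s$ for all $t$, and the integral over the whole period is at most $2e^{CMs}Q$. Goodness is invariant under rotations within the plane, so
$$
\frac12\int_\Sp|f|^2\le\E\,\mathbf 1_{\rm good}\,\frac1{2\pi}\int_0^{2\pi}|f(x(t))|^2dt\le2e^{CMs}\int_{\Sp\setminus E_h}|f|^2 .\qedhere
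$$
\end{proof}

\subsection{Properties of the Radon transformation and its discretization}

\begin{lemma}\label{Lcar}
Let $M\ge m$. For $\nu\in\cN$, let $\mu_\nu$ be a measure on $\{t:|t|\ge M\}$ that gives mass at most $2$ to each unit interval. If $f\in L_2(\R^d)$ vanishes outside the unit ball, then
$$
\sum_{\nu\in\cN}\int|\cF f(t\nu)|^2\,d\mu_\nu(t)\le C\Big(1+\frac{m^2}{M}\Big)\|f\|^2 .
$$
\end{lemma}

\begin{proof}
Let $\mu$ be the sum of the images of the $\mu_\nu$ under $t\mapsto t\nu$. A unit ball is charged only by directions lying in two caps of radius $C/M$. By Lemma \ref{Lup} and $M\ge m$, its mass is at most $C(1+m^2/M)$. Take $\psi\in C_c^\infty(\R^d)$ equal to $1$ on the unit ball. Since $f=f\psi$, the Cauchy--Schwarz inequality gives $|\cF f|^2\le C|\cF f|^2*|\cF\psi|$. Integrate against $\mu$, and use the rapid decay of $\cF\psi$ and Plancherel's theorem.
\end{proof}

Consider a grid $s_l=s_0+l\Delta$, $l\in\Z$, with $2/q\le\Delta\le4/q$. For functions on $\R$ put
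$$
\cE(u)=\Delta\sum_lu(s_l)-\int u,\qquad[u]=\|u\|+\|u'\|/q ,
$$
where $\|\cdot\|$ is the norm of $L_2(\R)$. Comparing $u(s_l)$ with the mean of $u$ over the adjacent cell, we obtain
\begin{equation}\label{riem}
|\cE(u)|\le\Delta\int|u'|,\qquad|\cE(uv)|\le4[u][v] .
\end{equation}
In particular,
\begin{equation}\label{riem2}
\Delta\sum_l|u(s_l)|^2\le5[u]^2 .
\end{equation}
Write $u=u^-+u^+$, where $\cF u^-$ is the restriction of $\cF u$ to $[-q/2,q/2]$.

\begin{lemma}\label{Lquad}
Let $q\ge CD$ with $C$ large enough. Let $g$ be a polynomial of degree at most $D$, and let $r\in H^1(\R)$ vanish outside $(-1,1)$. Then
$$
\Delta\sum_{|s_l|<1}|g(s_l)|^2\le C\|g\|_I^2,\qquad
|\cE(gr)|\le\frac Cq\,\|g\|_I\big(\|(r^+)'\|+2^{-D}\|r\|\big).
$$
\end{lemma}

\begin{proof}
We use an Ehrenpreis cutoff. Let $\chi$ be the indicator of $[-5/4,5/4]$ convolved with $D$ uniform densities on $[-1/(4D),1/(4D)]$. Then $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, $\chi=0$ outside $I$, and $|\chi^{(i)}|\le(4D)^i$ for $i\le D$.

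Expanding $g$ in the Legendre polynomials of $I$ shows that $|g|\le C^D\|g\|_I$ on the complex disc of radius $3$. By Cauchy's estimates, $|g^{(i)}|\le D^iC^D\|g\|_I$ on $I$ for $i\le D$. By Leibniz's rule, $u=g\chi$ satisfies $\|u^{(D)}\|\le(CD)^D\|g\|_I$. If $q/D$ is large enough, it follows that
$$
[u^+]\le2(2/q)^D\|u^{(D)}\|\le C2^{-D}q^{-1}\|g\|_I,\qquad[u]\le2\|u\|+[u^+]\le C\|g\|_I .
$$
The first claim now follows from \eqref{riem2}.

For the second, write $gr=u^-r^-+u^+r^-+ur^+$. The spectrum of $u^-r^-$ lies in $[-q,q]$, and $q<2\pi/\Delta$. So $\cE(u^-r^-)=0$ by Poisson's formula. Apply \eqref{riem} to the other two products, using $[r^-]\le2\|r\|$ and $[r^+]\le3\|(r^+)'\|/q$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Be} Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46, 30--59.

\bibitem{BY} Bellec, P.C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. \emph{Proc. ICML}; arXiv:1905.12517.

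\bibitem{Bl} Blichfeldt, H.F. (1921). Notes on geometry of numbers. \emph{Bull. Amer. Math. Soc.} 27, 150--153.

\bibitem{BE} Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities.} Springer.

\bibitem{CGPT} Cavalier, L., Golubev, G.K., Picard, D. and Tsybakov, A.B. (2002). Oracle inequalities for inverse problems. \emph{Ann. Statist.} 30, 843--874.

\bibitem{CT} Cavalier, L. and Tsybakov, A.B. (2002). Sharp adaptation for inverse problems with random noise. \emph{Probab. Theory Related Fields} 123, 323--354.

\bibitem{DX} Dai, F. and Xu, Y. (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls.} Springer.

\bibitem{DS} Dalalyan, A.S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.} 40, 2327--2355.

\bibitem{DLLO} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.

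\bibitem{DJ} Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.

\bibitem{FP} Fourdrinier, D. and Pergamenshchikov, S.M. (2018). Sharp non asymptotic oracle inequalities for non parametric computerized tomography model. arXiv:1811.08814.

\bibitem{GP} Galtchouk, L. and Pergamenshchikov, S. (2009). Sharp non-asymptotic oracle inequalities for nonparametric heteroscedastic regression models. \emph{J. Nonparametr. Stat.} 21.

\bibitem{GSB} Ghael, S., Sayeed, A.M. and Baraniuk, R.G. (1997). Improved wavelet denoising via empirical Wiener filtering. \emph{Proc. SPIE} 3169.

\bibitem{Kn} Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22, 835--866.

\bibitem{KT} Korostelev, A.P. and Tsybakov, A.B. (1993). \emph{Minimax Theory of Image Reconstruction.} Springer.

\bibitem{LB} Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.

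\bibitem{LS} Logan, B.F. and Shepp, L.A. (1975). Optimal reconstruction of a function from its projections. \emph{Duke Math. J.} 42, 645--659.

\bibitem{MO} Marzo, J. and Ortega-Cerd\`a, J. (2008). Equivalent norms for polynomials on the sphere. \emph{Int. Math. Res. Not.} 2008.

\bibitem{MNW} Mhaskar, H.N., Narcowich, F.J. and Ward, J.D. (2001). Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature. \emph{Math. Comp.} 70, 1113--1130.

\bibitem{Nat} Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography.} Teubner and Wiley.

\bibitem{NY} Nemirovsky, A.S. and Yudin, D.B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization.} Wiley.

\bibitem{Pe} Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

\bibitem{Pet} Petrushev, P.P. (1998). Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30, 155--189.

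\bibitem{SMKR} Salo, E., Meaney, A., Koskela, O. and Railo, J. (2026). Torus computed tomography for experimental data. arXiv:2608.16453.

\end{thebibliography}

\end{document}
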